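\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{asmp}[theorem]{Assumption}

\def\d{{\mathrm d}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\1{{\mathbf 1}}

\title[Incentive compatibility with accidents]{Incentive compatibility for a mean field system of agents with accidents: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Mastrolia and Zhang that represents the contracts offered to a mean field system of agents who control the drift and the accidents of a project. We represent one martingale, attached to the equilibrium effort, and use that a positive local martingale is a supermartingale. One chain of inequalities then shows both that the equilibrium effort maximizes the Hamiltonian and that every admissible maximizer is optimal. No dynamic programming principle, Doob--Meyer decomposition or theory of backward SDEs is used. The coefficients may be unbounded and the accidents infinitely many. The uniqueness clause of the original statement is false as printed; we give a counterexample and prove the corrected clause.
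\end{abstract}

\maketitle

\section{Introduction}

In an agency problem, a Principal pays an agent to manage a project and observes its output but not the effort behind it. Since Holmstr\"om and Milgrom \cite{HM87}, the continuous-time problem has been solved by writing the payment in a form from which the best response can be read. Elie, Mastrolia and Possama\"i \cite{EMP19} did so for a crowd of agents, in the weak formulation of mean field games of \cite{CL15}. Mastrolia and Zhang \cite{MZ22} added accidents, whose intensity depends on the effort and on the law of the output $X$. Their main result, \cite[Theorem 3.5]{MZ22},\footnote{All numbers and comments refer to the arXiv version of July 2022.} writes every admissible contract as
\begin{equation}\label{intro}
\xi=Y_0+\int_0^T Z_s\,\d X^c_s+\sum_{s\le T}U_s(\Delta X_s)-\int_0^T H(s,X_s,Z_s,U_s,\mu_s)\,\d s .
\end{equation}
Here $Y_0$ is the certainty equivalent of the agents, and the maximizers of the Hamiltonian $H$ are optimal efforts. This reduces the problem of the Principal to the control of a McKean--Vlasov equation. Three methods lead to results of this kind.

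\begin{itemize}
\item \textbf{Backward SDEs.} One solves \eqref{intro} as a backward equation, as in \cite{CPT18,EMP19}. This requires a well-posedness theorem, and hence growth conditions that \cite{MZ22} does not impose.

\item \textbf{Dynamic programming.} The proof in \cite{MZ22} extends that of \cite{EMRT21}. It starts from a dynamic programming principle for the value process, takes a c\`adl\`ag version, and applies the Doob--Meyer decomposition and martingale representation under the controlled measures. It then identifies the nondecreasing part and ends with a verification argument. The characterizations of equilibria in \cite{EP19,PT21} use that an optimal control is given, but still go through the value process and its supermartingale property. The closest result with jumps is that of Hern\'andez-Santib\'a\~nez \cite[Proposition 3.7]{Her22}, for finitely many agents, under moment conditions on the value process.

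\item \textbf{Deviation from a given effort.} Sannikov \cite[Propositions 1 and 2]{San08} represents the continuation utility of one effort, and tests this effort by deviating for a while and then returning to it. See \cite{BMRV10} for Poisson accidents and \cite[Lemma 3]{EN26} for discrete time. In continuous time the argument needs the deviation to be admissible, and a stochastic integral to be a true martingale under it. The efforts in \cite{San08,BMRV10} are bounded.
\end{itemize}

Our proof takes its plan from Sannikov. Switching controls at a stopping time is classical \cite{DV73}, and the factorization of an exponential utility into a stochastic exponential and a monotone term is familiar from verification arguments such as \cite{HIM05}. The model is recalled in Section \ref{sec:model}, and our contributions are the following.

\medskip
\textbf{A proof by one chain of inequalities.} The agent minimizes a positive quantity $J$. Let $\alpha^\star$ be the equilibrium effort, which exists by the definition of an admissible contract. Let $\beta$ do at least as well as $\alpha^\star$ in the function $h$ whose supremum is $H$. Following $\beta$ up to a stopping time $\tau$ and $\alpha^\star$ afterwards, we find
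\[
J(\alpha^\star)\le J(\beta\otimes_\tau\alpha^\star)
=J(\alpha^\star)\,\E\Big[L_\tau\,e^{-\gamma\int_0^\tau(h_s(\beta_s)-h_s(\alpha^\star_s))\d s}\Big]\le J(\alpha^\star),
\]
where $L$ is a positive local martingale starting from $1$. Hence $\alpha^\star$ maximizes $h$, and every admissible maximizer is optimal. The point is that only $\E[L_\tau]\le1$ is needed, and this always holds. So there is no value process to construct, no true martingale to check, and no separate proof of sufficiency. The formula in the middle comes from comparing two logarithms under the reference measure. The moment assumptions serve only to prove the moment bound in the statement, and the existence of maximizers \cite[Assumption 3.3]{MZ22} is not assumed. The proof is in Section \ref{sec:rep}. Section \ref{sec:verif} gives the converse and the McKean--Vlasov characterization of equilibria.

\medskip
\textbf{The scope of the theorem.} The statement in \cite{MZ22} cannot be proved word for word. In particular, \eqref{intro} alone does not determine $(Y_0,Z,U)$ in the class used there, although the two conclusions of the theorem together do. Remark \ref{rem:compare} lists the differences between the two statements, and Section \ref{sec:ex} gives the counterexamples behind them.

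\section{The mean field agency model with accidents}\label{sec:model}

The model is that of \cite[Section 2]{MZ22}. Under $\P$, let $W$ be a Brownian motion and $N$ a Poisson random measure with intensity $\lambda^0_t(\d\zeta)\d t$ on $[0,T]\times(\R\setminus\{0\})$. Let $\widetilde N$ be the compensated measure. The output solves
\begin{equation}\label{sde}
\d X_t=\sigma(t,X_t)\,\d W_t+\int\zeta\,N(\d t,\d\zeta),\qquad X_0=x,
\end{equation}
and $\mathbb F$ is the usual augmentation of its filtration.

\begin{asmp}\label{as}
Equation \eqref{sde} has a solution, unique in law, and $\sigma_t:=\sigma(t,X_{t-})$ does not vanish.
\end{asmp}

The second condition is implicit in \cite{MZ22}, where one divides by $\sigma$. We call a process $f$ \emph{time-integrable} if $\int_0^T|f_t|\d t<\infty$ a.s. The abbreviation a.e.\ refers to $\d t\otimes\d\P$.

\subsection{Controls of the agents}
The data are a drift $b$, an intensity factor $K>0$, a running cost $c_0$ and a reward per accident $c_1$, all jointly measurable. Fix a flow $\mu=(\mu_t)_{t\le T}$ of laws. For an action $a\in\R^d$ we write $b_t(a)=b(t,X_{t-},\mu_t,a)$ and $K_t(a)=K(t,X_{t-},\zeta,\mu_t,a)$, and similarly $c_{0,t}(a)$ and $c_{1,t}(a)$. Set
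\[
\Lambda_t(a):=\Big|\frac{b_t(a)}{\sigma_t}\Big|^2+|c_{0,t}(a)|+\int\big(|K_t(a)-1|+|c_{1,t}(a)|\wedge1\big)\lambda^0_t(\d\zeta).
\]
A \emph{control} is a predictable process $\alpha$ such that $\Lambda(\alpha)$ is time-integrable. This only says that the integrals in the following density and accumulated gain exist:
\begin{align*}
\mathcal E^\alpha_t&:=\exp\Big(\int_0^t\frac{b_s(\alpha_s)}{\sigma_s}\d W_s-\frac12\int_0^t\Big|\frac{b_s(\alpha_s)}{\sigma_s}\Big|^2\d s\\
&\hspace{5em}+\int_0^t\!\!\int\big[\log K_s(\alpha_s)N(\d s,\d\zeta)+(1-K_s(\alpha_s))\lambda^0_s(\d\zeta)\d s\big]\Big),\\
G^\alpha_t&:=\int_0^t\!\!\int c_{1,s}(\alpha_s)N(\d s,\d\zeta)-\int_0^tc_{0,s}(\alpha_s)\,\d s .
\end{align*}
The process $\mathcal E^\alpha$ is a positive local martingale. The control is \emph{admissible}, written $\alpha\in\widetilde{\mathcal A}^\mu$, if $\E[\mathcal E^\alpha_T]=1$. Under $\P^{\alpha,\mu}:=\mathcal E^\alpha_T\cdot\P$, the output then has drift $b(\alpha)$ and jump intensity $K(\alpha)\lambda^0$.

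\subsection{Equilibria and admissible contracts}
A contract is a real $\mathcal F_T$-measurable variable $\xi$. With risk aversion $\gamma>0$, put
\[
D^\alpha:=\mathcal E^\alpha e^{-\gamma G^\alpha},\qquad
J(\alpha):=\E^{\alpha,\mu}\big[e^{-\gamma(\xi+G^\alpha_T)}\big]=\E\big[D^\alpha_Te^{-\gamma\xi}\big].
\]
The value of the agent is $V_0(\mu,\xi):=-\inf_{\alpha\in\widetilde{\mathcal A}^\mu}J(\alpha)$. Given a reservation utility $R_0=-e^{-\gamma\hat R_0}$, the constraints are
\begin{align*}
\text{(IC):}\quad&V_0(\mu,\xi)=-J(\alpha),\\
\text{(MF):}\quad&\mu_t=\P^{\alpha,\mu}\circ X_t^{-1}\ \text{ for all }t,\\
\text{(R):}\quad&V_0(\mu,\xi)\ge R_0,\\
(\mathcal I_\xi)\text{:}\quad&\sup_{\alpha,\mu}\E^{\alpha,\mu}\big[e^{-\gamma'\xi}+e^{\eta'\xi}\big]<\infty,\\
(\mathcal I_\alpha)\text{:}\quad&\sup_{\alpha,\mu}\E^{\alpha,\mu}\Big[e^{-\gamma\kappa G^\alpha_T}+\sup_{t\le T}e^{\gamma\rho G^\alpha_t}\Big]<\infty .
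\end{align*}
Here $\eta'$ exceeds the risk aversion of the Principal, and $\gamma',\kappa,\rho>0$ satisfy
\begin{equation}\label{exponents}
\frac1r:=\frac\gamma{\gamma'}+\frac1\kappa,\qquad \frac1q:=\frac1r+\frac1\rho<1 .
\end{equation}
An admissible control satisfying (IC) is a \emph{best response} to $\mu$. The set $\mathrm{MFG}(\xi)$ of equilibria consists of the pairs $(\alpha,\mu)$ satisfying (IC) and (MF). The set $\mathcal C$ of admissible contracts consists of those $\xi$ that satisfy $(\mathcal I_\xi)$ and have an equilibrium at which (R) holds. We assume $(\mathcal I_\alpha)$ throughout. By H\"older's inequality, $(\mathcal I_\xi)$ then makes $J$ finite.

\begin{remark}
These are the exponents of \cite{MZ22}. In the notation used there, $r=1+\varepsilon^*$ and $\rho=\tilde\rho=(1+\varepsilon^*)/(\varepsilon^*-\varepsilon)$ with $0<\varepsilon<\varepsilon^*$, so that $1/q=1-\varepsilon/r$. Condition $(\mathcal I_\alpha)$ is taken uniformly in $(\alpha,\mu)$, as in Steps 1 and 3 of the proof given there.
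\end{remark}

\section{Solving the problem of the agents}\label{sec:solve}

\subsection{Representation of admissible contracts}\label{sec:rep}

Let $\varphi_t$ and $k_t(\zeta)>0$ be predictable and such that
\begin{equation}\label{phik}
\varphi^2+\int(\sqrt k-1)^2\,\lambda^0(\d\zeta)\quad\text{is time-integrable.}
\end{equation}
Let $L(\varphi,k)$ be the stochastic exponential of $\int\varphi\,\d W+\iint(k-1)\,\d\widetilde N$. It is a positive local martingale, hence a supermartingale, and the Dol\'eans-Dade formula reads
\begin{equation}\label{logL}
\log L_t(\varphi,k)=\int_0^t\varphi\,\d W-\frac12\int_0^t\varphi^2\d s+\int_0^t\!\!\int\big[\log k\,N(\d s,\d\zeta)+(1-k)\lambda^0_s(\d\zeta)\d s\big].
\end{equation}
If there are infinitely many accidents, the last integral is the limit in probability of the integrals over $\{|\zeta|>\delta\}$ as $\delta\downarrow0$.

We quote two classical results. The first is the representation theorem \cite[Theorem III.4.29]{JS03} applied to $\int\d M/M_-$, with the integrability criterion \cite[Theorem II.1.33]{JS03}. The second is \cite[III.44]{DM78} applied to the predictable $\sigma$-field. Neither involves control, and the first is needed for \eqref{intro} even when the agent has a single action.

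\begin{lemma}[Martingale representation]\label{MRT}
Under Assumption \ref{as}, every $\P$-martingale $M$ with $M_T>0$ equals $M_0L(\varphi,k)$, with $M_0$ constant and $(\varphi,k)$ satisfying \eqref{phik}.
\end{lemma}

\begin{lemma}[Measurable selection]\label{select}
Let $\Gamma\subset([0,T]\times\Omega)\times\R^d$ be measurable for the product of the predictable and Borel $\sigma$-fields. There is a predictable process $a$ such that $(t,\omega,a_t(\omega))\in\Gamma$ for a.e.\ $(t,\omega)$ in the projection of $\Gamma$.
\end{lemma}

For an admissible $\alpha$ with $J(\alpha)<\infty$, define the c\`adl\`ag process
\begin{equation}\label{S}
S^\alpha_t:=\frac{\E[D^\alpha_Te^{-\gamma\xi}\,|\,\mathcal F_t]}{D^\alpha_t}
=e^{\gamma G^\alpha_t}\,\E^{\alpha,\mu}\big[e^{-\gamma(\xi+G^\alpha_T)}\,\big|\,\mathcal F_t\big].
\end{equation}
Thus $S^\alpha_0=J(\alpha)$ and $S^\alpha_T=e^{-\gamma\xi}$.

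\begin{lemma}[Switching]\label{switch}
Let $\alpha$ be as above, $\beta$ a control, and $\tau\le T$ a stopping time with $\E[\mathcal E^\beta_\tau]=1$. Then $\beta\otimes_\tau\alpha:=\beta\1_{[0,\tau]}+\alpha\1_{(\tau,T]}$ is admissible and $J(\beta\otimes_\tau\alpha)=\E[D^\beta_\tau S^\alpha_\tau]$.
\end{lemma}

\begin{proof}
For this control, $\mathcal E_T=\mathcal E^\beta_\tau\mathcal E^\alpha_T/\mathcal E^\alpha_\tau$ and $D_T=D^\beta_\tau D^\alpha_T/D^\alpha_\tau$. Condition on $\mathcal F_\tau$.
\end{proof}

Now let $Z_t$ and $U_t(\zeta)$ be predictable and such that
\begin{equation}\label{ZU}
\sigma^2Z^2+\int(U^2\wedge1)\,\lambda^0(\d\zeta)\quad\text{is time-integrable.}
\end{equation}
With $\chi(u):=u\1_{|u|\le1}$, define
\begin{align*}
h_t(a):={}&b_t(a)Z_t-\frac\gamma2\sigma_t^2Z_t^2-c_{0,t}(a)\\
&+\int\Big[\frac1\gamma\big(1-e^{-\gamma(U_t+c_{1,t}(a))}\big)K_t(a)-\chi(U_t)\Big]\lambda^0_t(\d\zeta).
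\end{align*}
The Hamiltonian is $H_t:=\sup_ah_t(a)$, where $a$ runs over the actions that a control can use, namely those with $\Lambda_t(a)<\infty$. For $Y_0\in\R$ and a time-integrable process $f$, put
\begin{equation}\label{Y}
Y_t=Y_0+\int_0^tZ_s\sigma_s\d W_s+\int_0^t\!\!\int\big[U_sN(\d s,\d\zeta)-\chi(U_s)\lambda^0_s(\d\zeta)\d s\big]-\int_0^tf_s\,\d s .
\end{equation}
The jump integral is understood as in \eqref{logL}. It exists by \eqref{ZU}, being equal to $\iint\chi(U)\d\widetilde N+\iint(U-\chi(U))\d N$. When $f=H$ we write $Y=Y^{Y_0,Z,U}$.

The term $\chi(U)$, absent from \cite{MZ22}, does not affect the maximizers of $h$. It cancels from $Y^{Y_0,Z,U}$ whenever the sum in \eqref{intro} converges absolutely, and $Y_T^{Y_0,Z,U}$ is then exactly the right-hand side of \eqref{intro}. Its only role is to give that formula a meaning in the other cases.

\begin{lemma}[Factorization]\label{factor}
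Let $Y$ be given by \eqref{Y}. For a control $\alpha$, set
\[
\varphi^\alpha:=b(\alpha)/\sigma-\gamma\sigma Z,\qquad k^\alpha:=K(\alpha)\,e^{-\gamma(U+c_1(\alpha))}.
\]
Then $h(\alpha)$ is a time-integrable process minus $\frac1\gamma\int k^\alpha\1_{k^\alpha>2}\,\lambda^0(\d\zeta)$. It is time-integrable if and only if $(\varphi^\alpha,k^\alpha)$ satisfies \eqref{phik}, and in that case, with $L^\alpha:=L(\varphi^\alpha,k^\alpha)$,
\begin{equation}\label{key}
D^\alpha_te^{-\gamma Y_t}=e^{-\gamma Y_0}\,L^\alpha_t\,\exp\Big(\gamma\int_0^t\big(f_s-h_s(\alpha_s)\big)\d s\Big).
\end{equation}
\end{lemma}

\begin{proof}
We omit $\alpha$. The function $w:=|K-1|+|c_1|\wedge1+U^2\wedge1$ is a.s.\ integrable for $\lambda^0_t(\d\zeta)\d t$. With constants depending only on $\gamma$,
\[
K-k-\gamma\chi(U)=-k\1_{k>2}+O(w),\qquad
\tfrac1{12}k\1_{k>2}\le(\sqrt k-1)^2\le k\1_{k>2}+O(w).
\]
For $w\le\frac12$ this follows from $k=1-\gamma U+O(w)$, and for $w>\frac12$ from $1+K=O(w)$. Since also $2|bZ|\le b^2/\sigma^2+\sigma^2Z^2$, the assertions on integrability follow.

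To prove \eqref{key}, restrict all integrals in $\zeta$ to $\{|\zeta|>\delta\}$. By the definitions, $\log D_t-\gamma(Y_t-Y_0)$ is
\[
\int_0^t\varphi\,\d W+\int_0^t\!\!\int\log k\,\d N+\int_0^t\Big(\gamma f+\gamma c_0-\frac{b^2}{2\sigma^2}+\int\big(1-K+\gamma\chi(U)\big)\lambda^0(\d\zeta)\Big)\d s .
\]
Subtracting \eqref{logL} leaves the time integral of
\[
\gamma f+\gamma c_0-\gamma bZ+\frac{\gamma^2}2\sigma^2Z^2-\int\big(K-k-\gamma\chi(U)\big)\lambda^0(\d\zeta)=\gamma(f-h).
\]
Let $\delta\downarrow0$.
\end{proof}

\begin{definition}\label{defQ}
The class $\mathcal Q$ consists of the predictable pairs $(Z,U)$ such that, for one and hence every $Y_0\in\R$,
\begin{itemize}
\item[(i).] \eqref{ZU} holds and $H$ is time-integrable;
\item[(ii).] $Y_T^{Y_0,Z,U}$ satisfies $(\mathcal I_\xi)$;
\item[(iii).] $\sup_{\alpha\in\widetilde{\mathcal A}^\mu}\E^{\alpha,\mu}\big[\sup_{t\le T}\exp(-\tilde\gamma Y_t^{Y_0,Z,U})\big]<\infty$ for some $\tilde\gamma>\gamma$.
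\end{itemize}
We write $\hat{\mathcal A}^\mu(Z,U)$ for the set of admissible controls $\alpha$ with $h(\alpha)=H$ a.e.
\end{definition}

\begin{theorem}[Representation of contracts and incentive compatibility]\label{main}
Let $\xi\in\mathcal C$ and $(\alpha^\star,\mu)\in\mathrm{MFG}(\xi)$. More generally, let $\xi$ satisfy $(\mathcal I_\xi)$ and let $\mu$ be any flow with a best response $\alpha^\star$. There is a unique triplet $(Y_0,Z,U)\in\R\times\mathcal Q$ such that
\begin{itemize}
\item[1).] $\xi=Y_T^{Y_0,Z,U}$;
\item[2).] $V_0(\mu,\xi)=-e^{-\gamma Y_0}$, the set $\hat{\mathcal A}^\mu(Z,U)$ is not empty, and all its elements satisfy {\rm(IC)}.
\end{itemize}
Moreover, every best response lies in $\hat{\mathcal A}^\mu(Z,U)$, and {\rm(R)} is equivalent to $Y_0\ge\hat R_0$. The exponent and the bound in {\rm(iii)} do not depend on $\mu$.
\end{theorem}

\begin{proof}
Write $J^\star$, $D^\star$, $S^\star$ for $J(\alpha^\star)$, $D^{\alpha^\star}$, $S^{\alpha^\star}$.

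\medskip
\noindent\textit{Step 1. The triplet.} By Lemma \ref{MRT}, the positive martingale $D^\star S^\star$ equals $J^\star L(\varphi,k)$. Define
\[
Y_0:=-\frac1\gamma\log J^\star,\qquad Z:=\frac{b(\alpha^\star)/\sigma-\varphi}{\gamma\sigma},\qquad U:=\frac1\gamma\log\frac{K(\alpha^\star)}k-c_1(\alpha^\star),
\]
so that $(\varphi^{\alpha^\star},k^{\alpha^\star})=(\varphi,k)$. Condition \eqref{ZU} holds because $(\log x)^2\wedge1$ is at most a constant times $(\sqrt x-1)^2$, and $(\sqrt x-1)^2\le|x-1|$. By Lemma \ref{factor}, $f:=h(\alpha^\star)$ is time-integrable, and the process $Y$ of \eqref{Y} satisfies $D^\star e^{-\gamma Y}=J^\star L(\varphi,k)$. Therefore
\[
e^{-\gamma Y}=S^\star,\qquad Y_T=\xi,\qquad V_0(\mu,\xi)=-e^{-\gamma Y_0}.
\]
In particular (R) means $Y_0\ge\hat R_0$.

\medskip
\noindent\textit{Step 2. The deviation.} Let $\beta$ be a control with $h(\beta)\ge f$ a.e. By Lemma \ref{factor}, $h(\beta)$ is also bounded above by a time-integrable process, so \eqref{key} holds for $\beta$. For every stopping time $\tau\le T$ with $\E[\mathcal E^\beta_\tau]=1$, Lemma \ref{switch} gives
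\begin{equation}\label{chain}
J^\star\le J(\beta\otimes_\tau\alpha^\star)=\E\big[D^\beta_\tau e^{-\gamma Y_\tau}\big]
=J^\star\,\E\Big[L^\beta_\tau\,e^{-\gamma\int_0^\tau(h_s(\beta_s)-f_s)\d s}\Big]\le J^\star\,\E[L^\beta_\tau]\le J^\star .
\end{equation}
So equality holds throughout. As $L^\beta_\tau>0$, we get $h(\beta)=f$ a.e.\ on $[0,\tau]$. Letting $\tau$ run through a localizing sequence of $\mathcal E^\beta$, we get $h(\beta)=f$ a.e.

For $n\ge1$, let $a$ be given by Lemma \ref{select} for $\Gamma_n:=\{(t,\omega,a):\Lambda_t(a)\le n,\ h_t(a)>f_t\}$. Take $\beta_t:=a_t$ where $(t,\omega,a_t)\in\Gamma_n$, and $\beta_t:=\alpha^\star_t$ elsewhere. This is a control with $h(\beta)\ge f$, and the inequality is strict a.e.\ on the projection of $\Gamma_n$. Hence all these projections are null, that is, $f=H$ a.e. This proves (i), (ii) and 1), and shows that $\alpha^\star\in\hat{\mathcal A}^\mu(Z,U)$. For any $\beta\in\hat{\mathcal A}^\mu(Z,U)$, \eqref{chain} with $\tau=T$ gives $J(\beta)=J^\star$. This proves 2).

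\medskip
\noindent\textit{Step 3. The moment bound.} Fix an admissible $\alpha$ and a time $t$. Let $\tau:=t$ on $A:=\{S^\alpha_t<S^\star_t\}$ and $\tau:=T$ elsewhere. If $\P(A)>0$, then
\[
J(\alpha^\star\otimes_\tau\alpha)=\E[D^\star_\tau S^\alpha_\tau]<\E[D^\star_\tau S^\star_\tau]=J^\star,
\]
which is impossible. By right-continuity,
\begin{equation}\label{compare}
e^{-\gamma Y}=S^\star\le S^\alpha .
\end{equation}
Apply the inequalities of H\"older and Doob to \eqref{S}, with the exponents \eqref{exponents} and norms under $\P^{\alpha,\mu}$:
\[
\Big\|\sup_te^{-\gamma Y_t}\Big\|_q\le\frac r{r-1}\,\Big\|\sup_te^{\gamma G^\alpha_t}\Big\|_\rho\,\big\|e^{-\gamma\xi}\big\|_{\gamma'/\gamma}\,\big\|e^{-\gamma G^\alpha_T}\big\|_\kappa .
\]
The right-hand side is bounded uniformly in $(\alpha,\mu)$. This is (iii) with $\tilde\gamma=q\gamma$.

\medskip
\noindent\textit{Step 4. Uniqueness.} Let $(Y_0',Z',U')$ satisfy (i), 1) and 2), with process $Y'$, and take $\alpha\in\hat{\mathcal A}^\mu(Z',U')$. By \eqref{key}, $D^\alpha e^{-\gamma Y'}$ is a supermartingale. Its expectation is $J^\star$ both at $0$ and at $T$, so it is a martingale, and $e^{-\gamma Y'}=S^\alpha$. Since $\alpha$ and $\alpha^\star$ are both best responses, \eqref{compare} holds in both directions, and $Y'=Y$. The bracket $[Y,W]$ determines $Z$ a.e., and the jumps of $Y$ determine $U$ up to a $\lambda^0_t(\d\zeta)\d t\,\d\P$-null set.

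Finally, Steps 1 and 2 may be run from any best response. They produce the same triplet, so every best response lies in $\hat{\mathcal A}^\mu(Z,U)$.
\end{proof}

\begin{remark}\label{rem:compare}
The wording of Theorem \ref{main} departs from \cite[Theorem 3.5]{MZ22} in four places.
\begin{itemize}
\item[-] The range of $Y_0$ is printed there as $(-\infty,\hat R_0]$. This is a misprint for $[\hat R_0,\infty)$, the range used in \cite[Corollary 3.6]{MZ22}.
\item[-] Uniqueness is claimed there from 1) alone. This is false (Section \ref{ex1}). The argument given for it uses two properties of a competing triplet: it has an admissible maximizer, and its utility processes are of class (D). We prove uniqueness from 1) and these two properties in Section \ref{sec:verif}.
\item[-] The flow $\mu$ is not quantified there. We treat every equilibrium flow, and indeed every flow for which 2) can hold, since 2) provides a best response. For other flows even 1) can fail (Section \ref{ex2}). Condition (iii) includes there a supremum over $\mu$. We read it as Step 3 of the original proof does, with the process $Y$ attached to each flow, which gives the last sentence of our theorem.
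\item[-] Condition (i) is written there with integrals of $|U|$ and $U^2$ against a measure $\nu$ that is not defined. We use the condition under which $Y^{Y_0,Z,U}$ exists. Section \ref{ex3} recovers the printed condition when $c_1$ satisfies it and $\nu$ is the equilibrium intensity, and shows that it can fail for $\nu=\lambda^0$.
\end{itemize}
\end{remark}

\subsection{Verification and McKean--Vlasov SDE}\label{sec:verif}

Theorem \ref{main} needed no verification argument. One is needed in the converse direction, where the triplet is given.

\begin{proposition}[Verification]\label{verif}
Let $\mu$ be any flow and let $(Z,U)$ satisfy {\rm(i)}. Put $Y=Y^{Y_0,Z,U}$ and $\xi=Y_T$. If $\alpha$ is admissible and $M:=D^\alpha e^{-\gamma Y}$ is of class {\rm(D)} under $\P$, then $e^{-\gamma Y}\le S^\alpha$, with equality if $\alpha\in\hat{\mathcal A}^\mu(Z,U)$.
\end{proposition}

\begin{proof}
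The process $\log M$ is c\`adl\`ag, and each accident multiplies $M$ by $k^\alpha$. So $A:=\iint k^\alpha\1_{k^\alpha>2}\,\d N$ is finite. For $\tau_n:=\inf\{t:A_t\ge n\text{ or }M_t\le1/n\}\wedge T$ we have $A_{\tau_n}\le n+nM_{\tau_n}$, which is integrable. Since $\tau_n=T$ for large $n$, the compensator of $A$ is finite, and \eqref{key} holds with $f=H$.

The last factor in \eqref{key} is nondecreasing and starts from $1$. Hence $L^\alpha\le e^{\gamma Y_0}M$ is of class (D), and so is a martingale. It follows that $\E[M_T|\mathcal F_t]\ge M_t$, with equality if $h(\alpha)=H$ a.e. Divide by $D^\alpha_t$.
\end{proof}

Let $\mathcal Q_D$ be the set of pairs in $\mathcal Q$ for which $D^\alpha e^{-\gamma Y}$ is of class (D) for every admissible $\alpha$. The pair of Theorem \ref{main} lies in $\mathcal Q_D$ by \eqref{compare}, since $D^\alpha S^\alpha$ is a martingale. Conversely, Proposition \ref{verif} at time $0$ shows that 1) implies 2) for every pair in $\mathcal Q_D$ with an admissible maximizer. \emph{Among such pairs, 1) alone therefore determines the triplet.} By (iii) and H\"older's inequality, $\mathcal Q_D=\mathcal Q$ if $\sup_te^{-G^\alpha_t}$ has moments of all orders under each $\P^{\alpha,\mu}$.

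We obtain \cite[Corollary 3.6]{MZ22}, with $\mathcal Q_D$ in place of $\mathcal Q$.

\begin{corollary}[Characterization of equilibria]
The following are equivalent.
\begin{itemize}
\item[(a)] $\xi\in\mathcal C$, $(\alpha^\star,\mu)\in\mathrm{MFG}(\xi)$, and {\rm(R)} holds at $\mu$.
\item[(b)] $\xi=Y_T^{Y_0,Z,U}$ with $Y_0\ge\hat R_0$ and $(Z,U)\in\mathcal Q_D$, and the McKean--Vlasov conditions hold: $\alpha^\star\in\hat{\mathcal A}^\mu(Z,U)$ and $\mu_t=\P^{\alpha^\star,\mu}\circ X_t^{-1}$ for all $t$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem \ref{main} and \eqref{compare} show that (a) implies (b). Under (b), Proposition \ref{verif} gives $J(\alpha)\ge e^{-\gamma Y_0}=J(\alpha^\star)$ for every admissible $\alpha$, and (a) follows.
\end{proof}

\section{Examples: the limits of the statement}\label{sec:ex}

This section justifies Remark \ref{rem:compare} and is not used in the proofs above. In the three examples $T=\gamma=d=1$, and the Hamiltonian has one or two maximizers, so \cite[Assumption 3.3]{MZ22} holds.

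\subsection{A contract with two representations}\label{ex1}
Take no accidents, $b=0$, $X_0=1$ and $\sigma(t,x)=x/\sqrt{1-t}$ for $t<1$. Then $X_t=\exp(B_s-s/2)$, where $B$ is a Brownian motion and $s=-\log(1-t)$. So $X$ is continuous, positive on $[0,1)$, and $X_1=0$. Set
\[
v(t,x):=\frac{\sigma(t,x)}{1+|x|},\qquad c_0(t,x,a):=\frac3{32}v(t,x)^2+|a|\wedge1,\qquad\xi:=0,\qquad R_0:=-2 .
\]
Every control is admissible, $0$ is a best response, and $H=-\frac12\sigma^2Z^2-\frac3{32}v^2$. By It\^o's formula,
\begin{equation}\label{logX}
\d\log(1+X)=v\,\d W-\tfrac12v^2\,\d t .
\end{equation}
Thus $(1+X)^{1/2}\exp(\frac18\int_0^\cdot v^2\d t)$ is a positive local martingale, and $\E[\exp(\frac18\int_0^1v^2\d t)]\le\sqrt2$. Since $G^\alpha\le0$, condition $(\mathcal I_\alpha)$ holds with $\kappa=\frac43$ and any $\rho$. Condition $(\mathcal I_\xi)$ holds with any exponents, and $J(0)\le\sqrt2$. Hence $\xi\in\mathcal C$.

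For $\theta\in\{\frac14,\frac34\}$ put $Y:=-\theta\log(1+X)$ and $Z:=-\theta/(1+X)$. As $\theta(1-\theta)=\frac3{16}$, \eqref{logX} gives $\d Y=Z\sigma\,\d W-H\,\d t$. Also $Y_1=0=\xi$. Since $\P(\sup_tX_t>y)\le1/y$, condition (iii) holds with $\tilde\gamma=\frac54$. So two triplets in $[\hat R_0,\infty)\times\mathcal Q$ satisfy 1). Their initial values $-\theta\log2$ differ, and at most one of them satisfies 2).

\subsection{A flow with no representation}\label{ex2}
Take no accidents, $X=W$ and
\[
b(t,\mu_t,a):=\frac{m(\mu_t)}{1-t}\,\1_{a=1}\quad(t<1),\qquad c_0(a):=\1_{a\ne0},\qquad\xi:=\tanh X_1,
\]
where $m$ denotes the mean. The contract and the costs are bounded. The control $0$ with the flow $\mathcal N(0,t)$ is an equilibrium, so $\xi\in\mathcal C$ for $R_0=-e$.

Now let $\mu\equiv\delta_1$. For $t\le s<s'<1$, the control $\alpha=\1_{(s,s']}$ is admissible and
\[
S^\alpha_t=e^{s'-s}\,\E\Big[\exp\Big(-\tanh\Big(W_1+\log\frac{1-s}{1-s'}\Big)\Big)\,\Big|\,\mathcal F_t\Big].
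\]
This tends to $e^{-1}$ as $s'\uparrow1$ and then $s\uparrow1$. But $J>e^{-1}$ for every admissible control, so there is no best response. Suppose that 1) held with a pair in $\mathcal Q$, which equals $\mathcal Q_D$ here. Proposition \ref{verif} would give $Y_t\ge1$ for all $t<1$. By continuity $\xi\ge1$, a contradiction.

This example also shows that one cannot keep $Z$ fixed while $\mu$ varies in (iii). The equilibrium process $Z_t$ tends to $\tanh'(W_1)>0$ as $t\uparrow1$. For this $Z$ and the flow $\delta_1$, the Hamiltonian $(Z_t/(1-t)-1)^+-Z_t^2/2$ is not time-integrable.

\subsection{The size of the jump coefficient}\label{ex3}
The condition on $U$ printed in \cite[Definition 3.4]{MZ22} is that
\begin{equation}\label{printed}
\int_{|\zeta|>1}|U|\,\nu(\d\zeta)+\int_{|\zeta|\le1}U^2\,\nu(\d\zeta)\quad\text{is time-integrable.}
\end{equation}
In the setting of Theorem \ref{main}, the process $\int|U+c_1(\alpha^\star)|^2K(\alpha^\star)\lambda^0(\d\zeta)$ is always time-integrable. To see this, work under $\P^{\alpha^\star,\mu}$ and put $\overline Y:=Y+G^{\alpha^\star}$. By \eqref{S}, $e^{-\gamma\overline Y}$ is a martingale bounded in $L^r$. By Jensen's inequality $\overline Y_t\le\E^{\alpha^\star,\mu}[\overline Y_T|\mathcal F_t]$, and $\overline Y_T\in L^2$ by $(\mathcal I_\xi)$ and $(\mathcal I_\alpha)$. Doob's inequality for these two martingales gives $\sup_t|\overline Y_t|\in L^2$. Hence $\sum|\Delta\overline Y|^2$ is locally integrable and has a finite compensator, which is the claim.

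It follows that \eqref{printed} holds for $\nu=K(\alpha^\star)\lambda^0$ whenever it holds with $c_1(\alpha^\star)$ in place of $U$. It then holds for $\nu=\lambda^0$ too if $K$ is bounded away from zero.

Without such a restriction it can fail. Take
\[
\sigma=1,\quad b=c_1=0,\quad c_0=|a|\wedge1,\quad\lambda^0(\d\zeta)=\zeta^{-2}\1_{\zeta>1}\d\zeta,\quad K=e^{-\eta'\zeta},\quad\xi=\sum_{s\le1}\Delta X_s .
\]
Under every control, $\xi\ge0$ is compound Poisson and $\E^{\alpha,\mu}[e^{\eta'\xi}]\le e$. The control $0$ is a best response, so $\xi\in\mathcal C$ for $R_0=-1$. The triplet of Theorem \ref{main} is $Y_0=\int(1-e^{-\zeta})K\lambda^0(\d\zeta)$, $Z=0$ and $U(\zeta)=\zeta$. It has $\int_{\zeta>1}|U|\,\lambda^0(\d\zeta)=\infty$.

\end{document}
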